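# THE CRANK–NICOLSON BRIDGE SAMPLER REMEMBERS ITS STARTING PATH

Claude

*Autonomous unpublished manuscript*

We study the non-preconditioned Random-Walk Metropolis algorithm of Beskos, Roberts, Stuart and Voss, for scalar diffusion bridges with a smooth, bounded potential. This algorithm conserves quadratic variation path by path, so a wrong quadratic variation at the start is never corrected. We determine the effect on the output. For smooth functions of path integrals, ergodic averages obey a central limit theorem with the usual rate and the stationary variance, but in general *the Gaussian limit is not centred*. Its mean is given explicitly by a Lévy Laplacian. It vanishes for all such observables exactly when the starting path has the quadratic variation of the target. The result holds for every starting path in $H^1_0$ and for almost every pinned Itô path with bounded diffusion coefficient. For starts in $H^1_0$ it also holds for $n$ steps of the $N$-mode spectral approximation when $n=o(N^2)$. Discarding a fixed fraction of the run reduces the shift but does not remove it.

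*Keywords:* Diffusion Bridge; MCMC; Crank–Nicolson Scheme; Quadratic Variation; Central Limit Theorem; Lévy Laplacian

AMS Subject Classification: 65C05, 60J22, 60F05

## 1. Introduction

We analyse the effect of the starting path on an MCMC method for diffusion bridges. The target is the law $\Pi$ on $\mathcal H=L^2[0,1]$ given by

$$\frac{d\Pi}{d\tilde\Pi}(x)\propto e^{-\Phi(x)},\qquad \Phi(x)=\int_0^1\Psi(u,x(u))\,du . \tag{1.1}$$

Here $\tilde\Pi=\mathcal N(0,\mathcal C)$ and $\mathcal C=(-\partial_u^2+\kappa)^{-1}$, with Dirichlet boundary conditions and $\kappa\ge0$. Bridges of scalar diffusions with unit additive noise take this form once the mean of the reference bridge is subtracted.

In [1], proposals for (1.1) are built by discretising an SPDE with an implicit scheme of parameter $\theta$. The samplers are well defined on pathspace only for $\theta=1/2$, because other values turn a path with the right quadratic variation into one with the wrong quadratic variation. That argument takes the current path to be distributed as $\Pi$. A run, however, is often started from a straight line, a mode of the target, or the interpolated output of a coarser run, and these have quadratic variation zero. What does the algorithm do with a path whose quadratic variation is already wrong?

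For the preconditioned algorithm of [1], now called pCN [3], the answer is known. The quadratic variation relaxes to its correct value, following a linear ODE in the limit of small steps [12]. Under growth conditions on $\Phi$, a central limit theorem (CLT) with a centred limit holds from every starting point, for a class of locally Lipschitz observables [7]. Positive Harris chains behave similarly: a CLT for the stationary chain holds unchanged from every starting point [11].

The non-preconditioned algorithm is different. It keeps the quadratic variation of its starting path for ever. We prove that, for bounded smooth $\Psi$ and smooth functions $F$ of path integrals, its Random-Walk version $(x_i)$ started from any $x_0\in H^1_0$ satisfies

$$\sqrt n\,\Big(\frac1n\sum_{i<n}F(x_i)-\Pi F\Big)\Rightarrow\mathcal N(b,\sigma^2).$$

Here $\sigma^2$ is the stationary variance. The mean $b$ is explicit, is the same for all these starting paths, and is in general non-zero. The initialisation error thus stays of the same order as the Monte Carlo error, however long the run. Theorem 3.1 also covers rough starting paths. To the best of our knowledge, no limit theorem was known for this sampler from a start with the wrong quadratic variation.

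Several ingredients have precedents. The Crank–Nicolson scheme is well known to damp rough data poorly [13]. Corrections produced by high-frequency fluctuations are familiar in SPDE theory [6]. Non-centred CLTs occur for Euler schemes with critically decreasing steps [10], where they come from discretisation error; our chain is time-homogeneous and exactly $\Pi$-reversible. We use the resolvent method of Kipnis and Varadhan [9], whose theorem cannot be applied directly because the law of our chain is singular to $\Pi$ at all times. The new step is to restore the missing high frequencies and to compare the result, in total variation, with a Metropolis chain whose potential is renormalised by a term of order $j^{-1/2}$ after $j$ accepted moves.

The paper is arranged as follows. Section 2 recalls the sampler and Section 3 states the limit theorem. In Section 4 we derive it from two propositions about the renormalised chain. Section 5 works out an example and Section 6 concludes. Appendix A lists the standard tools we use, and Appendix B contains the remaining proofs.

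## 2. The Non-Preconditioned Sampler

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$. For a function of $(u,z)$, primes denote derivatives in $z$. We assume the following throughout.

**Assumption 2.1.** *The function $\Psi:[0,1]\times\mathbb R\to\mathbb R$ is smooth, and it and each of its derivatives are bounded.*

This covers the double-well example of [1] when the linear part $-2x$ of its drift is placed in the reference measure.

Fix $\Delta t>0$ and set $\delta=\Delta t/2$. From the current path $x$, the algorithm called RWM in [1] proposes

$$y=\mathcal Ax+\mathcal B\xi,\quad \xi\sim\tilde\Pi,\qquad \mathcal A=\frac{\mathcal C-\delta}{\mathcal C+\delta},\quad \mathcal B=\frac{2\sqrt\delta\,\mathcal C^{1/2}}{\mathcal C+\delta}. \tag{2.1}$$

The proposal is accepted with probability $1\wedge e^{\Phi(x)-\Phi(y)}$. Let $Q$ be the proposal kernel. Since $\mathcal A^2+\mathcal B^2=I$, the law $\tilde\mu(dx,dy)=\tilde\Pi(dx)Q(x,dy)$ is symmetric. Let $a(x)$ be the mean acceptance probability from $x$, and put $\bar a=\Pi(a)$.

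The operator $\mathcal C$ has eigenfunctions $e_k=\sqrt2\sin\pi ku$ and eigenvalues $\lambda_k=(\pi^2k^2+\kappa)^{-1}$. The eigenvalues $\alpha_k=(\lambda_k-\delta)/(\lambda_k+\delta)$ of $\mathcal A$ decrease to $-1$.

Let $P_N$ be the projection on $e_1,\dots,e_N$, with $P_\infty=I$. The *$N$-mode algorithm* is the same algorithm on $P_N\mathcal H$, started from $P_Nx_0$. We realise it as the image under $P_N$ of the pathspace chain with potential $\Phi\circ P_N$.

**Proposition 2.1.** *For every $i$, either $x_i-x_0$ or $x_i+x_0$ lies in $H^1_0$. Hence $x_i$ has the same quadratic variation as $x_0$ on every subinterval.*

**Proof.** Both $\mathcal A+I=2\mathcal C(\mathcal C+\delta)^{-1}$ and $\mathcal B$ map $\mathcal H$ into $H^1_0$, so $x+y\in H^1_0$ in (2.1). Adding a function in $H^1_0$ does not change quadratic variation. □

## 3. The Limit Theorem

### 3.1. Starting Paths and Observables

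**Definition 3.1.** A *pinned Itô path with variance $q$* is a random path

$$x_0=\phi+\mathcal M^\circ,\qquad \mathcal M^\circ(u)=\mathcal M(u)-u\mathcal M(1).$$

Here $\phi$ is any random element of $H^1_0$, and $\mathcal M$ is a continuous martingale with $\mathcal M(0)=0$ and $d[\mathcal M]_u=q(u)\,du$. The process $q$ is bounded by a deterministic constant.

Every fixed $x_0\in H^1_0$ is of this form, with $q=0$. So is a Brownian bridge with diffusion coefficient $s$, with $q=s^2$. A draw from $\tilde\Pi$ is of this form with $q=1$: its Karhunen–Loève series differs from that of a Brownian bridge by a Gaussian element of $H^1_0$.

An *observable* is a functional

$$F(x)=G(I_1(x),\dots,I_r(x)),\qquad I_i(x)=\int_0^1g_i(u,x(u))\,du,$$

where $G$ and the $g_i$ are smooth and all their derivatives have polynomial growth. In particular $\Phi$ is an observable. For bounded measurable $h$ define

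$$\mathcal D_hF(x)=\sum_{i=1}^r\partial_iG(I_1(x),\dots,I_r(x))\int_0^1h(u)\,g_i''(u,x(u))\,du .$$

For $h=1$ this is the Lévy Laplacian of $F$; see [5].

### 3.2. The Shifted Limit

Put $S_n=\sum_{i<n}(F(x_i)-\Pi F)$, and let $W$ be a standard Brownian motion.

**Theorem 3.1.** *Under Assumption 2.1, for each observable $F$ there is a finite $\sigma\ge0$, not depending on the starting path, with the following properties.*

*i) Start the pathspace algorithm from a pinned Itô path with variance $q$. For almost every realisation of that path, conditionally on it,*

$$n^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\sigma W_t+b\sqrt t \tag{3.1}$$

*in the sense of finite-dimensional distributions, where*

$$b=\sqrt{\frac{\Delta t}{32\pi\bar a}}\;\Big\{\Pi(\mathcal D_{q-1}F)-\operatorname{Cov}_\Pi(F,\mathcal D_{q-1}\Phi)\Big\}. \tag{3.2}$$

*ii) Let $x_0\in H^1_0$, and for each $n$ use the $N_n$-mode algorithm, where $n/N_n^2\to0$. Then (3.1) and (3.2) hold with $q=0$.*

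**Proof.** See Section 4.3. □

Part i) applies with $q=1$ and $b=0$ to $\Pi$-almost every path. Therefore $\sigma^2$ is the variance in the CLT for the stationary chain. The shift in part ii) is not a discretisation error: by (B.7) below, the mean of $F$ under the $N$-mode target is $\Pi F+O(1/N)$, and $1/N_n=o(n^{-1/2})$.

**Corollary 3.1.** *In the setting of Theorem 3.1 i):*

*a) $b=0$ for every observable if and only if $q=1$ almost everywhere.*

*b) If a fraction $\beta\in[0,1)$ of the run is discarded, then*

$$\frac{S_n-S_{\lfloor\beta n\rfloor}}{\sqrt{(1-\beta)n}}\Rightarrow\mathcal N\bigg(b\sqrt{\frac{1-\sqrt\beta}{1+\sqrt\beta}},\ \sigma^2\bigg).$$

**Proof.** Part b) and the "if" in a) follow from (3.1) and (3.2). Conversely, suppose $b$ always vanishes. Observables depending on finitely many $\langle x,e_k\rangle$ have $\mathcal D_hF=0$ and are dense in $L^2(\Pi)$. So $\mathcal D_{q-1}\Phi$ is $\Pi$-a.s. constant. Taking $F=\int g(u)x(u)^2du$ now gives $\int(q-1)g=0$ for every smooth $g$. □

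## 4. The Renormalised Chain

We treat both parts of the theorem together, with $N=\infty$ in part i). Constants $c$ may change from line to line. They may depend on the fixed starting path and on $F$, but not on $j$, $n$ or $N$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 4.1. Restoring the High Frequencies

Let $X_j$ be the state of the pathspace chain with potential $\Phi\circ P_N$ after $j$ accepted moves. Write $a_N$ for its mean acceptance probability. Then $X_{j+1}=\mathcal AX_j+\mathcal B\xi_j$. Given the past, $\xi_j$ has a $\tilde\Pi$-density proportional to $e^{-U_j}$, where

$$U_j(\xi)=\big(\Phi(P_N(\mathcal AX_j+\mathcal B\xi))-\Phi(P_NX_j)\big)_+ . \tag{4.1}$$

Given the sequence $(X_j)$, the holding times $\tau_j$ are independent and geometric with parameters $a_N(X_j)$; see [4]. These parameters are bounded away from zero.

Take $w\sim\tilde\Pi$ independent of the chain, and put

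$$Y_j=X_j-\mathcal A^jx_0,\qquad \hat X_j=Y_j+\mathcal A^jw,\qquad \varepsilon_j=\sqrt{\frac{\Delta t}{128\pi j}} .$$

Thus $\hat X_j$ is $X_j$ with the remnant of the starting path exchanged for that of a correct one. The two remnants oscillate rapidly, with local mean squares close to $2\varepsilon_jq$ and $2\varepsilon_j$. This suggests defining, for $0\le\varepsilon\le\varepsilon_1$,

$$F^\varepsilon=F+\varepsilon\mathcal D_{q-1}F,\qquad \Phi^\varepsilon=\Phi+\varepsilon\mathcal D_{q-1}\Phi .$$

For the pathspace algorithm with potential $\Phi^\varepsilon$, let $a^\varepsilon$ be the mean acceptance probability and $J^\varepsilon$ the kernel of the accepted moves. A *renormalised chain* is a Markov chain $(Z_j)_{j\ge j_0}$ whose step from $j$ to $j+1$ has kernel $J^{\varepsilon_j}$.

**Proposition 4.1.** *For almost every starting path in Theorem 3.1 i), and every starting path in ii), the following hold with $\rho_j=j^{-5/9}+N^{-1}$.*

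*a) The variables $F(P_NX_j)$ have uniformly bounded moments of each order, and for $j\geq1$*

$$\|F(P_NX_j)-F^{\varepsilon_j}(\hat X_j)\|_2+\|a_N(X_j)-a^{\varepsilon_j}(\hat X_j)\|_2\le c\rho_j .$$

*b) For $1\le j_0\le L$, the law of $\hat X_{j_0}$ is at most $c^{j_0}\tilde\Pi$. The law of $(\hat X_j)_{j_0\le j\le L}$ is within total variation distance $c(\sum_{j=j_0}^L\rho_j^2)^{1/2}$ of that of a renormalised chain with the same initial law.*

**Proof.** See Appendix B. □

What matters is that the exponent $5/9$ exceeds $1/2$.

### 4.2. A CLT for the Renormalised Chain

Give a renormalised chain conditionally independent geometric holding times $\tau_j$ with parameters $a^{\varepsilon_j}(Z_j)$. Set

$$T_L=\sum_{j_0\le j<L}\tau_j,\qquad \Sigma_L=\sum_{j_0\le j<L}\tau_j\big(F^{\varepsilon_j}(Z_j)-\Pi F\big).$$

**Proposition 4.2.** *Fix $j_0$ and $M$. Suppose the law of $Z_{j_0}$, which may depend on $n$, is at most $M\tilde\Pi$. There is a finite $\varsigma$, independent of $q$, $j_0$, $M$ and the initial laws, such that as $n\to\infty$:*

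*a) $T_{\lfloor ns\rfloor}/n\to s/\bar a$ in probability, for each $s>0$;*

*b) $n^{-1/2}\Sigma_{\lfloor ns\rfloor}\Rightarrow\varsigma W_s+b\sqrt{s/\bar a}$ in finite-dimensional distributions;*

*c) for all $s,\zeta>0$,*

$$\lim_{\eta\downarrow0}\limsup_n\,\mathbb P\Big[\max_{|L-ns|\le\eta n}|\Sigma_L-\Sigma_{\lfloor ns\rfloor}|>\zeta\sqrt n\Big]=0 .$$

**Proof.** See Appendix B. □

### 4.3. Proof of Theorem 3.1

For the actual chain put $T_L=\sum_{j<L}\tau_j$ and $\Sigma_L=\sum_{j<L}\tau_j(F(P_NX_j)-\Pi F)$, so that $\Sigma_L=S_{T_L}$. We first show that these also satisfy a)–c) of Proposition 4.2. Only indices $j\le Rn$, for a fixed $R$, are involved.

Generate $\tau_j$ by inversion from an independent uniform variable. From the same variable generate a geometric $\hat\tau_j$ with parameter $a^{\varepsilon_j}(\hat X_j)$. This coupling is monotone, so the conditional mean of $|\tau_j-\hat\tau_j|$ is $|1/a_N(X_j)-1/a^{\varepsilon_j}(\hat X_j)|$.

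Now replace $\tau_j$ by $\hat\tau_j$, and $F(P_NX_j)$ by $F^{\varepsilon_j}(\hat X_j)$. By Proposition 4.1 a) and Cauchy–Schwarz, the expected sum of the absolute changes in the summands of $T$ and $\Sigma$ is at most

$$c\sum_{j\le Rn}\rho_j=O(n^{4/9}+n/N)=o(\sqrt n).$$

The terms with $j<j_0$ are negligible for fixed $j_0$. By Proposition 4.1 b), the other terms can be coupled with those of a renormalised chain, with failure probability at most $c(j_0^{-1/9}+Rn/N^2)^{1/2}$. Apply Proposition 4.2 with $M=c^{j_0}$, letting $n\to\infty$ and then $j_0\to\infty$. This gives a)–c) for the actual chain.

Let $L_n(t)$ be the largest $L$ with $T_L\le\lfloor nt\rfloor$. By a), $L_n(t)/n\to\bar at$ in probability. By c), $\Sigma_{L_n(t)}-\Sigma_{\lfloor\bar ant\rfloor}=o_P(\sqrt n)$. Bounded fourth moments give

$$|S_{\lfloor nt\rfloor}-\Sigma_{L_n(t)}|\le\max_{j\le nt}\tau_j|F(P_NX_j)-\Pi F|=O_P(n^{1/4}).$$

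Part b) at $s=\bar at$ now yields (3.1), with $\sigma^2=\bar a\varsigma^2$. □

## 5. An Example

Take $\Psi=0$, in which case the Random-Walk and Langevin algorithms of [1] coincide. Let $F(x)=\int_0^1x(u)^2du$ and $x_0\in H^1_0$. In stationarity the Fourier coefficients are independent autoregressions. Together with (3.2), this gives

$$b=-\sqrt{\frac{\Delta t}{8\pi}},\qquad \sigma^2=\sum_k2\lambda_k^2\frac{1+\alpha_k^2}{1-\alpha_k^2}=\sum_k\Big(\delta\lambda_k+\frac{\lambda_k^3}{\delta}\Big).$$

For the Brownian bridge with $\Delta t=2$ we get $\sigma^2=1/6+1/945$ and $|b|/\sigma\approx0.69$. A nominal 95% interval built with the exact $\sigma$ then has limiting coverage of about 89%. As $\kappa\to\infty$, $\sigma$ tends to zero while $b$ is unchanged, so the limiting coverage can be arbitrarily small. Comparing runs from different smooth paths does not expose the error, since they all have the same limit law.

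For nonlinear targets even linear observables are affected. Take $\Psi(u,z)=\beta\sin z$, $F(x)=\int x$ and $q=0$. The braces in (3.2) equal

$$-\beta\iint\mathcal C(u,u')\,\tilde\Pi(\cos x(u'))\,du\,du'+O(\beta^2),$$

where $\mathcal C(u,u')\ge0$ is the covariance kernel. This is non-zero for small $\beta\neq0$.

## 6. Conclusions

The choice $\theta=1/2$ makes the non-preconditioned sampler conserve quadratic variation, whether or not it is correct. In the setting of Theorem 3.1 the error rate remains $n^{-1/2}$, but a wrong initial value moves the centre of the limit law by (3.2). The remedy is simple: add a draw from the reference bridge to a smooth initial guess. Then $q=1$ and $b=0$.

We have not treated unbounded potentials, finite-difference approximations, or the Langevin proposal with a non-zero gradient term. Point evaluations are also excluded, and they do behave differently. For $\Psi=0$, the stationary autocovariance of $x(1/2)^2$ at lag $l$ is $2(\sum_k\lambda_k\alpha_k^le_k(1/2)^2)^2$, which is of order $1/l$ and is not summable.

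## APPENDIX

### A. Standard Tools

We use two facts about Gaussian measures [2]. First, for bounded Lipschitz $p:\mathcal H\to\mathbb R$, the Cameron–Martin formula gives

$$\int\langle\xi,z\rangle p(\xi)\,\tilde\Pi(d\xi)=\frac d{dt}\Big|_{t=0}\int p(\xi+t\mathcal Cz)\,\tilde\Pi(d\xi). \tag{A.1}$$

Second, the Poincaré inequality states that $\operatorname{Var}_{\tilde\Pi}f\le\tilde\Pi(\|\mathcal C^{1/2}Df\|^2)$, where $Df$ is the gradient in $\mathcal H$.

We also use the martingale CLT for arrays, under the Lindeberg condition and convergence of the conditional variances [8], and the following result of [9].

**Theorem A.1.** *Consider a stationary, ergodic, reversible chain with kernel $J$ and law $\nu$. Suppose $H\in L^2(\nu)$ satisfies $|\nu(H\varphi)|^2\le c\,\nu(\varphi(I-J)\varphi)$ for all $\varphi\in L^2(\nu)$. Then the diffusively rescaled partial sums of $H$ along the chain converge weakly, as processes, to a multiple of Brownian motion.*

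**Lemma A.1.** *Let two processes have the same initial law. Suppose that, given the past, their $j$-th steps have densities proportional to $e^{-U_j}$ and $e^{-\hat U_j}$ with respect to a common probability measure, where $U_j,\hat U_j$ are uniformly bounded. Then their total variation distance is at most $c(\sum_j\mathbb E(U_j-\hat U_j)^2)^{1/2}$, the expectation being taken under the first process.*

**Proof.** Put $V=U_j-\hat U_j$. The conditional relative entropy of step $j$ is

$$-\mathbb EV+\log\mathbb Ee^V\le\mathbb E(e^V-1-V)\le c\,\mathbb EV^2,$$

with all expectations conditional on the past. Apply the chain rule for relative entropy and Pinsker's inequality. □

### B. Proofs

Since $|\alpha_k|\le e^{-1/(ck^2)}$, for $s>1$ and $j\ge1$ we have

$$\sum_kk^{-s}|\alpha_k|^j\le cj^{(1-s)/2},\qquad \sup_kk^{-s}|\alpha_k|^j\le cj^{-s/2}. \tag{B.1}$$

We also need

$$\sum_k(\pi k)^{-2}\alpha_k^{2j}=2\varepsilon_j+O(1/j). \tag{B.2}$$

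To see this, note that $\alpha_k^2=e^{-4/(\delta\pi^2k^2)}+O(k^{-4})$. Replacing $\alpha_k^2$ by this exponential changes the sum by at most $cj\sum_kk^{-6}e^{-j/(ck^2)}=O(j^{-3/2})$. The new summand is unimodal in $k$, with maximum $O(1/j)$. Its integral over $(0,\infty)$ is $\sqrt{\Delta t/(32\pi j)}=2\varepsilon_j$.

Write $|z|_p$ for the norm of $L^p[0,1]$, and a dot for a derivative in $u$. Define

$$\mathcal Iz(y)=\int_y^1z,\qquad |z|_*^2=\mathcal Iz(0)^2+\|\mathcal Iz\|^2 .$$

Then $|z|_*\le2|z|_1$. Integration by parts gives

$$|\langle\psi,z\rangle|\le(|\psi(0)|+\|\dot\psi\|)\,|z|_*,\qquad \|\mathcal C^{1/2}(z1_{[y,1]})\|\le|\mathcal Iz(y)|+\|\mathcal Iz\| . \tag{B.3}$$

The second bound follows by testing against $\psi\in H^1_0$ with $\|\dot\psi\|\le1$.

For $p\ge2$ and $v_j=\mathcal A^jx$, put

$$K_{j,p}(x,q)=1+j^{1/4}|v_j|_p+j^{3/4}\big(|v_j|_*+|v_j^2-2\varepsilon_jq|_*\big).$$

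**Lemma B.1.** *For a pinned Itô path, almost surely $K_{j,p}(x_0,q)=O(j^\eta)$ for all $p$ and all $\eta>0$. For $w\sim\tilde\Pi$, each moment of $K_{j,p}(w,1)$ is bounded in $j$.*

**Proof.** Suppose first that $\phi=0$. Then $\langle x_0,e_k\rangle=\int\sqrt2(\pi k)^{-1}\cos(\pi kr)\,d\mathcal M(r)$. Hence $v_j(u)=\int G_j(u,r)\,d\mathcal M(r)$, where

$$G_j(u,r)=\sum_k\frac{2\alpha_k^j}{\pi k}\sin\pi ku\cos\pi kr=\gamma_j(u-r)+\gamma_j(u+r),\qquad \gamma_j(s)=\sum_k\frac{\alpha_k^j}{\pi k}\sin\pi ks .$$

The Burkholder–Davis–Gundy (BDG) inequality and (B.1) give $\|v_j(u)\|_p\le cj^{-1/4}$ and $\|\mathcal Iv_j(y)\|_p\le cj^{-3/4}$ for every $p$.

Fix $y$ and let $\Gamma(r,r')=\int_y^1G_j(u,r)G_j(u,r')\,du$. By Itô's formula,

$$\int_y^1v_j^2=2\int_0^1\!\!\int_0^r\Gamma(r,r')\,d\mathcal M(r')\,d\mathcal M(r)+\int_0^1\Gamma(r,r)q(r)\,dr .$$

As operators, $0\le\Gamma\le G_j^*G_j$. So the Hilbert–Schmidt norm of $\Gamma$ is at most $(\sum_k(\pi k)^{-4}\alpha_k^{4j})^{1/2}\le cj^{-3/4}$. Applying BDG twice, with Minkowski's inequality, bounds the double integral by $cj^{-3/4}$ in every $L^p$.

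For the diagonal term we show that $\gamma_j$ is localised. Apart from finitely many $k$, the $\alpha_k$ are negative and $|\alpha_k|$ increases. Summation by parts then bounds the total variation of the sequence $k\mapsto\alpha_k^j/k$ by $c\sum_kk^{-2}|\alpha_k|^j\le cj^{-1/2}$. A second summation by parts gives

$$|\gamma_j(s)|\le cj^{-1/2}/|s|,\qquad 0<|s|\le1 .$$

The function $\gamma_j$ has period 2, and $\int_{-1}^1\gamma_j^2=2\varepsilon_j+O(1/j)$ by (B.2). Its mass on $d<|s|\le1$ is therefore

$$\int_{d<|s|\le1}\gamma_j^2\le c\min\{j^{-1/2},(jd)^{-1}\}.$$

Let $d$ be the distance from $r$ to $\{0,y,1\}$. Expand the square in $\Gamma(r,r)$, and use Cauchy–Schwarz on the cross term. This gives

$$|\Gamma(r,r)-2\varepsilon_j1_{\{r>y\}}|\le cj^{-3/4}d^{-1/2},$$

which is integrable in $r$, uniformly in $y$. By Minkowski's inequality, each moment of $K_{j,p}(\mathcal M^\circ,q)$ is therefore bounded in $j$.

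For $\phi\in H^1_0$, Cauchy–Schwarz and (B.1) bound $|\mathcal A^j\phi|_\infty$, $\|\mathcal A^j\phi\|$ and $|\mathcal A^j\phi|_*$ by $c\|\dot\phi\|$ times $j^{-1/4}$, $j^{-1/2}$ and $j^{-3/4}$ respectively. Consequently

$$K_{j,p}(x_0,q)\le c(1+\|\dot\phi\|)^2K_{j,p}(\mathcal M^\circ,q).$$

The first claim follows from the Borel–Cantelli lemma. The second follows because, for $w$, the function $\phi$ is Gaussian in $H^1_0$. □

Call a random continuous path $Y$ *regular* if, for every $p\ge2$,

$$\|\langle Y,z\rangle\|_p\le c_p\|\mathcal C^{1/2}z\|,\qquad z\in\mathcal H . \tag{B.4}$$

**Lemma B.2.** *The paths $Y_j$ are regular, with constants independent of $j$, $N$ and $x_0$.*

**Proof.** We have $\langle Y_j,z\rangle=\sum_{i<j}\langle\xi_i,z_i\rangle$, where $z_i=\mathcal B\mathcal A^{j-1-i}z$. The potential $\Phi\circ P_N$ is bounded and Lipschitz on $\mathcal H$, uniformly in $N$. By (4.1), the conditional density of $\xi_i$ is therefore bounded, and changes by at most $c\|\mathcal Bh\|$ under a shift by $h$.

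Use (A.1), the inequality $\mathcal B^2\le c\,\mathcal C$, and (B.1). The conditional mean of $\langle\xi_i,z_i\rangle$ is in absolute value at most

$$c\|\mathcal B^2\mathcal C\mathcal A^{j-1-i}z\|\le c(j-i)^{-3/2}\|\mathcal C^{1/2}z\| .$$

These bounds are summable in $i$.

Since the density is bounded, the centred terms are martingale differences with $L^p$ norms at most $c\|\mathcal C^{1/2}z_i\|$. Finally $\sum_l\mathcal B^2\mathcal A^{2l}\le I$, so $\sum_i\|\mathcal C^{1/2}z_i\|^2\le\|\mathcal C^{1/2}z\|^2$. Burkholder's inequality completes the proof. □

**Lemma B.3.** *Let $Y$ be regular and $F$ an observable. Let $x$ be a fixed continuous path, and $q,h$ fixed bounded functions. There is $p$, depending only on $F$, such that with $v=\mathcal A^jx$ and $K=K_{j,p}(x,q)$,*

$$\|F(Y+v)-F(Y)-\varepsilon_j\mathcal D_qF(Y)\|_2\le cK^pj^{-7/12}, \tag{B.5}$$

$$\|\mathcal D_hF(Y+v)-\mathcal D_hF(Y)\|_2\le cK^pj^{-1/4}, \tag{B.6}$$

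$$\|F(Y)-F(P_NY)\|_2\le c/N . \tag{B.7}$$

*The constant $c$ depends on $Y$ only through (B.4), and does not depend on $x$.*

**Proof.** Split $Y$ into $Y^-=P_LY$ and $Y^+=Y-Y^-$. By (B.4), for every $s\ge2$ and almost every $u$,

$$\|Y^-(u)\|_s\le c,\qquad \|\dot Y^-(u)\|_s\le cL^{1/2},\qquad \|Y^+(u)\|_s\le cL^{-1/2}.$$

For a fixed function $z$, (B.4) and the second bound in (B.3) show that the random variable $|Y^+z|_*$ has $L^s$ norm at most $c|z|_*$.

Let $\psi$ be smooth with derivatives of polynomial growth, and write $\psi(Y)$ for $u\mapsto\psi(u,Y(u))$. By Taylor's formula,

$$\langle\psi(Y),z\rangle=\langle\psi(Y^-),z\rangle+\langle\psi'(Y^-),Y^+z\rangle+\mathcal R,\qquad \|\mathcal R\|_s\le cL^{-1}|z|_1 .$$

The $H^1$ norms of $\psi(Y^-)$ and $\psi'(Y^-)$ are $O(L^{1/2})$ in every $L^s$. The first bound in (B.3) and Hölder's inequality therefore give

$$\|\langle\psi(Y),z\rangle\|_s\le c\big(L^{1/2}|z|_*+L^{-1}|z|_1\big). \tag{B.8}$$

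Now let $I(x)=\int g(u,x(u))\,du$. Then

$$I(Y+v)-I(Y)-\varepsilon_j\mathcal D_qI(Y)=\langle g'(Y),v\rangle+\tfrac12\langle g''(Y),v^2-2\varepsilon_jq\rangle+\mathcal R',$$

where the cubic remainder satisfies $\|\mathcal R'\|_s\le cK^pj^{-3/4}$ for $p$ large enough. Apply (B.8) to the other two terms with $L=\lceil j^{1/3}\rceil$. Both are at most $cK^2j^{-7/12}$, because

$$\tfrac16-\tfrac34=-\tfrac13-\tfrac14=-\tfrac7{12}.$$

This proves (B.5) for $I$, in every $L^s$. In particular $I(Y+v)-I(Y)$ is $O(K^pj^{-1/2})$ in every $L^s$. A first-order expansion of $G$ thus leaves an error $O(K^{p}j^{-1})$, after increasing $p$, and (B.5) follows for $F$. The bound (B.6) follows from the mean value theorem and $|v|_p\le Kj^{-1/4}$.

For (B.7), take $L=N$. Up to an error $O(1/N)$ in every $L^s$, the difference $I(Y)-I(Y^-)$ equals $\langle(I-P_N)g'(Y^-),Y^+\rangle$. For any $\psi\in H^1$, integrating its sine coefficients by parts gives

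$$\|(I-P_N)\psi\|\le cN^{-1/2}(|\psi(0)|+|\psi(1)|)+cN^{-1}\|\dot\psi\| .$$

For $\psi=g'(Y^-)$ this is $O(N^{-1/2})$ in every $L^s$, and so is $\|Y^+\|$. This proves (B.7) for $I$ in every $L^s$, and hence for $F$. □

*Proof of Proposition 4.1:*

Fix a starting path for which Lemma B.1 holds. Apply (B.5) to $Y_j$ twice: with $(x_0,q)$ and, conditionally on $w$, with $(w,1)$. Subtract the two expansions. Then use (B.6), conditionally on $w$, to replace $\mathcal D_{q-1}F(Y_j)$ by $\mathcal D_{q-1}F(\hat X_j)$. By Lemma B.1,

$$\|F(X_j)-F^{\varepsilon_j}(\hat X_j)\|_2\le cj^{-7/12+\eta}\qquad\text{for every }\eta>0,$$

and $5/9<7/12$.

If $N<\infty$, then $x_0\in H^1_0$ and $|\langle\mathcal A^jx_0,z\rangle|\le\|\mathcal C^{-1/2}x_0\|\,\|\mathcal C^{1/2}z\|$. So $X_j$ is itself regular, uniformly in $j$ and $N$, and (B.7) applies to it. In both cases we obtain the estimate for $F$ in a), and in particular the same estimate for $\Phi$. The moment bounds follow from (B.4) and Lemma B.1.

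Next observe that $\hat X_{j+1}=\mathcal A\hat X_j+\mathcal B\xi_j$. This step would have kernel $J^{\varepsilon_j}$ if $U_j$ in (4.1) were replaced by

$$\hat U_j(\xi)=\big(\Phi^{\varepsilon_j}(\mathcal A\hat X_j+\mathcal B\xi)-\Phi^{\varepsilon_j}(\hat X_j)\big)_+ .$$

The estimate for $\Phi$ at times $j$ and $j+1$, with $\varepsilon_j-\varepsilon_{j+1}\le cj^{-3/2}$, gives

$$\|U_j(\xi_j)-\hat U_j(\xi_j)\|_2\le c\rho_j .$$

Apply Lemma A.1, including $w$ and the first $j_0$ steps in the initial condition. This proves the total variation bound in b).

The conditional density of $\xi_j$ is also bounded below. Hence

$$|a_N(X_j)-a^{\varepsilon_j}(\hat X_j)|\le\int|U_j-\hat U_j|\,d\tilde\Pi$$

has $L^2$ norm at most $c\rho_j$, which completes a).

Finally, $(w,\xi_0,\dots,\xi_{j_0-1})$ has density at most $c^{j_0}$ with respect to independent draws from $\tilde\Pi$. For independent draws, $\hat X_{j_0}$ has law $\tilde\Pi$. This completes b). □

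*Proof of Proposition 4.2:*

Here constants may depend on $M$. A subscript $j$ stands for the superscript $\varepsilon_j$. Norms with subscripts $\tilde\Pi$ and $\tilde\mu$ are $L^2$ norms, and $d\varphi(x,y)=\varphi(y)-\varphi(x)$.

*Step 1: a Gaussian inequality.* Let $\tilde\Pi f=0$. We have $DQ^lf=\mathcal A^lQ^lDf$, and $\lambda_k/(1-\alpha_k^2)=(\lambda_k+\delta)^2/(4\delta)$ is bounded. The Poincaré inequality therefore gives

$$\sum_{l\ge0}\|Q^lf\|_{\tilde\Pi}^2\le\sum_k\frac{\lambda_k}{1-\alpha_k^2}\,\tilde\Pi(\langle Df,e_k\rangle^2)\le c\,\tilde\Pi(\|Df\|^2).$$

Since $(1-s)^{-1}\le2\sum_ls^{2l}$ on $[-1,1)$, the spectral theorem for $Q$ yields

$$|\tilde\Pi(f\varphi)|\le c\,\tilde\Pi(\|Df\|^2)^{1/2}\,\|d\varphi\|_{\tilde\mu},\qquad\varphi\in L^2(\tilde\Pi). \tag{B.9}$$

This holds first for smooth cylinder functions $f$. It extends by approximation to functions that are square integrable together with their gradients. In particular, $d\varphi=0$ forces $\varphi$ to be constant.

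*Step 2: domination and a law of large numbers.* Put

$$k^\varepsilon(x,y)=e^{-\Phi^\varepsilon(x)}\wedge e^{-\Phi^\varepsilon(y)},\qquad \omega^\varepsilon=a^\varepsilon e^{-\Phi^\varepsilon}.$$

Both are bounded above and away from zero, and are uniformly Lipschitz in $\varepsilon$. The identity

$$\omega^\varepsilon(x)\tilde\Pi(dx)J^\varepsilon(x,dy)=k^\varepsilon(x,y)\tilde\mu(dx,dy)$$

shows that $J^\varepsilon$ is reversible for $\omega^\varepsilon\tilde\Pi$. Let $\nu$ be the probability measure proportional to $\omega^0\tilde\Pi$. By Step 1, $J^0$ is ergodic for $\nu$.

If the law of $Z_j$ is at most $M_j\omega_j\tilde\Pi$, then the law of $Z_{j+1}$ is at most $M_je^{c(\varepsilon_j-\varepsilon_{j+1})}\omega_{j+1}\tilde\Pi$. The exponents telescope. Thus, for all $j$,

$$\operatorname{Law}(Z_j)\le c\,\tilde\Pi,\qquad \operatorname{Law}(Z_j,Z_{j+1})\le c\,\tilde\mu . \tag{B.10}$$

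By Lemma A.1, a block of $l$ steps starting at $j$ is within total variation distance $c\sqrt l\,\varepsilon_j$ of a $J^0$-chain with the same initial law. By (B.10), the law of the latter is at most $c$ times that of the stationary $J^0$-chain. We refer to this as the *block comparison*.

If $\varphi_j\to\varphi$ in $L^1(\tilde\Pi)$, then

$$\frac1L\sum_{j_0\le j<L}\varphi_j(Z_j)\to\nu(\varphi)\quad\text{in }L^1, \tag{B.11}$$

uniformly in the initial law. Indeed, (B.10) reduces this to a fixed bounded $\varphi$. Cut the sum into blocks of length $l$, use the block comparison, let $L\to\infty$, and then let $l\to\infty$ in the mean ergodic theorem.

The variables $\tau_j-1/a_j(Z_j)$ are orthogonal with bounded variance, and $\nu(1/a^0)=1/\bar a$. So (B.11) gives $\mathbb E|T_L-L/\bar a|=o(L)$, which proves a).

*Step 3: the drift.* Define

$$m^\varepsilon=\frac{\tilde\Pi(F^\varepsilon e^{-\Phi^\varepsilon})}{\tilde\Pi(e^{-\Phi^\varepsilon})},\qquad f^\varepsilon=(F^\varepsilon-m^\varepsilon)e^{-\Phi^\varepsilon},\qquad H^\varepsilon=f^\varepsilon/\omega^\varepsilon .$$

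The $j$-th summand of $\Sigma_L$ is

$$\tau_j(m_j-\Pi F)+\big(\tau_j-1/a_j(Z_j)\big)\big(F_j(Z_j)-m_j\big)+H_j(Z_j). \tag{B.12}$$

Differentiation gives $m^\varepsilon=\Pi F+\varepsilon\Theta+O(\varepsilon^2)$, where $\Theta$ is the expression in braces in (3.2). Sum by parts and use $\mathbb E|T_L-L/\bar a|=o(L)$. Up to $o(\sqrt L)$ in $L^1$, the first terms of (B.12) add up to

$$\frac{\Theta}{\bar a}\sum_{1\le j<L}\varepsilon_j=b\sqrt{L/\bar a}+O(1). \tag{B.13}$$

*Step 4: resolvents.* The operator $\Lambda^\varepsilon=\omega^\varepsilon(I-J^\varepsilon)$ is bounded, self-adjoint and non-negative on $L^2(\tilde\Pi)$. Its quadratic form is $\frac12\tilde\mu(k^\varepsilon(d\varphi)^2)$. Let

$$\chi^\varepsilon=(n^{-1}+\Lambda^\varepsilon)^{-1}f^\varepsilon .$$

Each $f^\varepsilon$ has $\tilde\Pi$-mean zero. Its gradient is bounded and Lipschitz in $\varepsilon$ as an element of $L^2(\tilde\Pi;\mathcal H)$. This uses only the boundedness of $q$, since $q$ is never differentiated.

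Testing the equation for $\chi^\varepsilon$ against $\chi^\varepsilon$ and using (B.9) gives $\|d\chi^\varepsilon\|_{\tilde\mu}\le c$. For $\varphi=\chi^\varepsilon-\chi^{\varepsilon'}$, subtracting the two equations gives

$$n^{-1}\|\varphi\|_{\tilde\Pi}^2+\tfrac12\tilde\mu(k^\varepsilon(d\varphi)^2)=\tilde\Pi((f^\varepsilon-f^{\varepsilon'})\varphi)+\tfrac12\tilde\mu((k^{\varepsilon'}-k^\varepsilon)\,d\chi^{\varepsilon'}d\varphi).$$

The right side is at most $c|\varepsilon-\varepsilon'|\,\|d\varphi\|_{\tilde\mu}$. Therefore

$$n^{-1/2}\|\chi^\varepsilon-\chi^{\varepsilon'}\|_{\tilde\Pi}+\|d\chi^\varepsilon-d\chi^{\varepsilon'}\|_{\tilde\mu}\le c|\varepsilon-\varepsilon'| . \tag{B.14}$$

By (B.9), the spectral measure of $f^0$ for $\Lambda^0$ integrates $1/s$. As in [9], dominated convergence then shows that, as $n\to\infty$,

$$n^{-1/2}\|\chi^0\|_{\tilde\Pi}\to0,\qquad d\chi^0\to\vartheta\ \text{ in }L^2(\tilde\mu), \tag{B.15}$$

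for some $\vartheta$ that does not involve $q$.

*Step 5: the martingale.* Let $L=\lfloor ns\rfloor$ and $n_0=\lceil n^{1/4}\rceil$. By (B.10), the terms with $j<n_0$ contribute $o(\sqrt n)$ in $L^1$. The resolvent equation reads $H_j=\chi_j/(n\omega_j)+\chi_j-J_j\chi_j$. Summing over $n_0\le j<L$,

$$\begin{aligned}\sum_jH_j(Z_j)={}&\sum_j\big\{\chi_j(Z_{j+1})-J_j\chi_j(Z_j)\big\}+\frac1n\sum_j\frac{\chi_j}{\omega_j}(Z_j)\\&+\chi_{n_0}(Z_{n_0})-\chi_L(Z_L)+\sum_j(\chi_{j+1}-\chi_j)(Z_{j+1}).\end{aligned}$$

By (B.14) and (B.15),

$$\sup_{j\ge n_0}\|\chi_j\|_{\tilde\Pi}=o(\sqrt n),\qquad \sum_{j\ge n_0}\|\chi_{j+1}-\chi_j\|_{\tilde\Pi}\le c\sqrt n\,\varepsilon_{n_0}=o(\sqrt n).$$

With (B.10), every term after the first sum is thus $o(\sqrt n)$ in $L^1$.

The first sum consists of the martingale differences $d\chi_j(Z_j,Z_{j+1})-\mathbb E[d\chi_j(Z_j,Z_{j+1})\mid Z_j]$. Also $\sup_{j\ge n_0}\|d\chi_j-\vartheta\|_{\tilde\mu}\to0$. By orthogonality, replacing $d\chi_j$ by $\vartheta$ costs $o(\sqrt n)$ in $L^2$.

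Combining this with (B.12) and (B.13) gives

$$\Sigma_L=b\sqrt{L/\bar a}+\sum_{j_0\le j<L}\Xi_j+o_P(\sqrt n),$$

where the martingale differences are

$$\Xi_j=\vartheta(Z_j,Z_{j+1})-\mathbb E[\vartheta(Z_j,Z_{j+1})\mid Z_j]+\big(\tau_j-1/a_j(Z_j)\big)\big(F_j(Z_j)-m_j\big).$$

By (B.10), the $\Xi_j^2$ are uniformly integrable, so the Lindeberg condition holds. The conditional variance of $\Xi_j$ is $V_j(Z_j)$, where

$$V^\varepsilon(x)=\operatorname{Var}_{J^\varepsilon(x,\cdot)}\vartheta(x,\cdot)+\frac{1-a^\varepsilon(x)}{a^\varepsilon(x)^2}\big(F^\varepsilon(x)-m^\varepsilon\big)^2 .$$

As $\varepsilon\to0$, $V^\varepsilon\to V^0$ in $L^1(\tilde\Pi)$. The martingale CLT, (B.11) and the Cramér–Wold device prove b), with $\varsigma^2=\nu(V^0)$.

*Step 6: short windows.* Consider the window $|j-ns|\le\eta n$, with $\eta<s/2$. There $\varepsilon_j\le cn^{-1/2}$. We bound the oscillation over this window of the partial sums of each term in (B.12).

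The first term contributes $O(\eta\sqrt n)$ in $L^1$. The second contributes $O(\sqrt{\eta n})$ in $L^2$, by Doob's inequality. In the third, replacing $H_j$ by $H^0$ costs $O(\eta\sqrt n)$ in $L^1$.

By the block comparison, we may then replace $Z$ by a $J^0$-chain, at a total variation cost $O(\sqrt\eta)$. The law of that chain is at most $c$ times the stationary law. Theorem A.1 applies to $H^0$, by (B.9). It shows that the probability of an oscillation exceeding $\zeta\sqrt n/2$ vanishes as $n\to\infty$ and then $\eta\to0$. This proves c). □
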